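\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Online Control with Event-Triggered Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online control of a known stable linear system with bounded i.i.d.\ noise, when the strong convexity moduli $H_t\in[0,1]$ of the costs satisfy only $H_1+\dots+H_t\ge t^{1-\alpha}$. For $\alpha\le 1/2$ and costs that are independent of the noise, adaptive gradient online control has regret $\tilde{\mathcal O}(T^\alpha)$, as in online convex optimization. We show that this correspondence fails when the costs may depend on past measurements. If the noise has a bounded density, the minimax regret against linear dynamic controllers with a common decay rate is then $\tilde\Theta(T^{\min\{(1+2/r)\alpha,\,1/2\}})$, where $r$ is an integer determined by the system. When the whole state is measured, $r$ is one plus the smallest controllability index. The lower bound holds for every such system, and one controller attains it up to logarithmic factors without knowing $\alpha$ or the noise distribution. If instead both the process and the measurement noise have an atom, the minimax regret is $\tilde\Theta(\sqrt T)$ for every $\alpha\in(0,1)$.
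\end{abstract}

\section{Introduction}

In online control a system is operated under costs that are revealed one step at a time. A controller is judged by its regret against the best fixed policy over $T$ steps. For a known linear system, the established rates mirror those of online convex optimization (OCO). Agarwal et al.\ \cite{agarwal} obtained $\tilde{\mathcal O}(\sqrt T)$ regret for convex costs. Agarwal, Hazan and Singh \cite{ahs} obtained polylogarithmic regret for strongly convex costs and stochastic noise. Simchowitz et al.\ \cite{ssh} extended both results to partial observation through the Disturbance Response Controller (DRC). Their convex result allows an adaptive adversary, while their strongly convex result assumes an oblivious one. Simchowitz \cite{simchowitz} removed this restriction, with regret $\tilde{\mathcal O}(1/H)$ when every cost is $H$-strongly convex.

Muthirayan, Yuan and Khargonekar \cite{myk} studied the range between these cases. They obtained regret $\tilde{\mathcal O}(T^\alpha)$ when the cost at time $t$ has strong convexity modulus, or \emph{curvature}, $H_t=t^{-\alpha}$ with $\alpha\le1/2$. They also noted that their bound needs only the cumulative condition
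\begin{equation}
\textstyle\sum H_{1:t}\ge t^{1-\alpha}\quad\text{for all }t.
\label{eq:budget}
\end{equation}
This condition covers a quadratic penalty that is active only occasionally. Their analysis averages each cost over the noise, and so treats the costs as independent of the noise. An occasional penalty, however, is often switched on by something that was measured. This leads to our question: \emph{what regret is achievable under Eq.~\eqref{eq:budget} when the costs can depend on past measurements?}

Earlier results suggest that the answer is still $T^\alpha$. In OCO, Eq.~\eqref{eq:budget} gives this rate against adaptive adversaries \cite{bhr}. In control, the pointwise condition $H_t\ge t^{-\alpha}$ gives it against adaptive adversaries, by \cite{simchowitz} with $H=T^{-\alpha}$.

\subsection{Our Contribution}

We show that for $0<\alpha<1/2$ the rate of \cite{myk} cannot be extended to such costs by any controller, and we find the rate that replaces it. For every known stable system with bounded i.i.d.\ noise of bounded density, and with $H_t\in[0,1]$, the minimax regret against uniformly decaying linear controllers is
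\[
\tilde\Theta\big(T^{\min\{\beta,1/2\}}\big),\qquad \beta=\Big(1+\frac2r\Big)\alpha .
\]
Here $r$ is the least dimension of a subspace that contains a nonzero, finitely supported input-output trajectory. Thus \emph{the structure of a known system enters the exponent of the regret}. If the state is measured, then $r=1+\nu$, where $\nu$ is the smallest controllability index. A nonzero single-input single-output system has $r=2$, so its regret already reaches $\sqrt T$ at $\alpha=1/4$.

We also prove the following refinements.
\begin{itemize}
\item If the curvature is held constant on blocks of $k$ steps, the same formula holds with a modified $r$. With a measured state, $r=k+\nu$. No fixed $k$ restores $T^\alpha$.
\item Against DRCs of a fixed and sufficiently large length, the rate is exact up to constants. Against the full class, a further factor of at least $\log^{r-1}T$ is necessary when $\beta<1/2$.
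\item The density assumption cannot be dropped. If both noise distributions have an atom, the rate is $\sqrt T$.
\end{itemize}
To our knowledge, the best earlier upper bound in this setting was the $\tilde{\mathcal O}(\sqrt T)$ bound for general convex costs. Our results do not contradict \cite{myk} for costs that are independent of the noise.

\subsection{Other Related Work}

{\it Online Convex Optimization}: Adaptation to the observed curvature is due to Bartlett, Hazan and Rakhlin \cite{bhr}. Abernethy et al.\ \cite{abrt} proved minimax lower bounds for linear and quadratic losses. Charikar et al.\ \cite{cpt} recently gave matching bounds for prescribed curvature sequences. Our lower bound uses the standard form of loss in this literature, a linear term with a random sign plus a quadratic. The new ingredient is the timing of the quadratic term.

{\it Limits of Online Control}: Xu \cite{xu} related online control to learning with switching costs and proved lower bounds for convex and uniformly strongly convex costs. Tsiamis et al.\ \cite{tsiamis} showed that for \emph{unknown} systems the regret can grow exponentially with the controllability index. There the index affects the factor in front of $\sqrt T$. The link between controllability indices and the dimensions of controllability subspaces is classical \cite{we}, and part 2 of Lemma~\ref{lem:rank} is a version of it.

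{\it Persistence of Excitation}: Our upper bound uses the small-ball method of Mendelson \cite{mendelson}, which was applied to linear systems in \cite{mixing}. Because an adversary selects a vanishing fraction of the samples, we need the exact exponent of the small-ball probability, uniformly over controllers.

{\it Notation}: We write $X_{s:t}$ for $(X_s,\dots,X_t)$ and $\sum X_{s:t}$ for its sum. The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices, and $\norm{x}_\Lambda^2=x^\top\Lambda x$. The delay operator is $q$. For a polynomial $F=\sum_sF^{[s]}q^s$ we set $\norm F^2=\sum_s\norm{F^{[s]}}^2$. Constants, including those hidden in $\lesssim$ and $\gtrsim$, may depend on the system, the noise distribution and the parameters $\alpha,k,L,R_M,\gamma$ below. They do not depend on $T,t,m,n$. We write $\poly(m)$ for $Km^K$, where the constant $K$ may change between uses. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide factors $\poly(\log T)$.

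\section{Problem Preliminaries}

The system is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,
\end{equation}
for $t\ge1$, with $x_1=w_0$. The state, input and output have dimensions $d_x,d_u,d_y$. Put $v_t=(y_t,u_t)$ and $\omega_t=(w_{t-1},e_t)$, and set these signals to zero for $t\le0$. Define
\[
G=qC(I-qA)^{-1}B,\qquad \chi=\det(I-qA).
\]
Both $\chi$ and $\chi G$ are polynomials of degree at most $d_x$. The natural output is
\begin{equation}
y^{nat}=y-Gu=[\,C(I-qA)^{-1},\ I\,]\,\omega .
\label{eq:nat}
\end{equation}
It can be computed from the inputs and outputs, and it does not depend on the controller. Let $R_{nat}$ bound $\norm{y^{nat}_t}$.

At time $t$ an online controller $\mathcal C$ observes $y_t$ and chooses $u_t$. It then pays $l_t(v_t)$ and is shown the function $l_t$ and its curvature $H_t$. It may be any randomized causal rule with $\E\norm{u_t}^2<\infty$.

The comparators are linear dynamic controllers
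\[
s_{t+1}=A_\pi s_t+B_\pi y_t,\quad u_t=C_\pi s_t+D_\pi y_t,\quad s_1=0 .
\]
In closed loop, each one produces $u=My^{nat}$ for some power series $M$. Fix $R_M>0$ and $\gamma\in(0,1)$. The class $\Pi$ consists of those with $\norm{M^{[s]}}\le R_M\gamma^s$ for all $s$. The subclass $\Pi_m$, the DRCs of length $m$, also requires $M^{[s]}=0$ for $s\ge m$. Every polynomial $M$ is realized by a linear dynamic controller, which stores a model of the system and the recent natural outputs.

Let $J_T$ denote the total cost. The minimax regret against a class $\Pi'$ is
\[
\mathcal R_T(\Pi')=\inf_{\mathcal C}\ \sup_{\text{adversary}}\ \sup_{\pi\in\Pi'}\E[J_T(\mathcal C)-J_T(\pi)],
\]
where the adversary is subject to Assumption~\ref{as:cost}. As in \cite{myk}, the comparator is chosen outside the expectation. Our upper bound also holds when it is chosen inside.

\subsection{Assumptions}

\begin{assumption}\label{as:sys}
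The matrices $A,B,C$ are known, and $A$ has spectral radius less than one.
\end{assumption}

\begin{assumption}\label{as:noise}
The sequences $(w_t)$ and $(e_t)$ are independent of each other. Each is i.i.d., bounded and of zero mean. The signal $y^{nat}$ is not almost surely zero.
\end{assumption}

\begin{assumption}\label{as:cost}
Fix $\alpha\in(0,1)$, an integer $k\ge1$ and $L\ge2+R_{nat}$. The pair $(l_t,H_t)$ is a function of $y^{nat}_{1:t-1}$ and of the adversary's own randomness. On every sample path:
\begin{enumerate}
\item $|l_t(v)-l_t(v')|\le L\max\{\norm v,\norm{v'},1\}\norm{v-v'}$;
\item $H_t\in[0,1]$, and $l_t(v)-\frac{H_t}2\norm v^2$ is convex;
\item Eq.~\eqref{eq:budget} holds;
\item $H_t$ has a constant value $h_j$ on each block $(j-1)k<t\le jk$.
\end{enumerate}
\end{assumption}

The last condition is vacuous in the basic case $k=1$. Since the adversary reacts only to $y^{nat}$, the online controller and all comparators face the same cost functions. The next assumption is needed only for the upper bound.

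\begin{assumption}\label{as:dens}
Either $e_t$ has a bounded density, or $w_t$ has a bounded density and $C$ has full row rank.
\end{assumption}

\subsection{The Trajectory Rank}

For a signal $z$, let $\bar z_t=(z_t,\dots,z_{t-k+1})$ be its window of length $k$. Likewise, for a polynomial or series $p$, let $\bar p$ stack $p,qp,\dots,q^{k-1}p$.

\begin{definition}
A \emph{finite trajectory} is a nonzero polynomial vector $p=(p^y,p^u)$ with $p^y=Gp^u$. The \emph{trajectory rank} $r$ is the minimum, over finite trajectories $p$, of the dimension of the span of the coefficients of $\bar p$. We set $\beta=(1+2/r)\alpha$.
\end{definition}

Finite trajectories exist, since $(\chi Gg,\chi g)$ is one for every polynomial vector $g\ne0$.

Let $\nu$ be the least $j\ge0$ such that the columns of $[B,AB,\dots,A^jB]$ are linearly dependent. This is the smallest controllability index of $(A,B)$, taken to be zero if $B$ has dependent columns.

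\begin{lemma}\label{lem:rank}
{\it The trajectory rank has the following properties.
\begin{enumerate}
\item $k\le r\le k+d_x$.
\item If $C$ has full column rank, then $r=k+\nu$.
\item If $d_u=d_y=1$ and $G\ne0$ has McMillan degree $n_G$, then $r=k+\min\{k,n_G\}$.
\end{enumerate}}
\end{lemma}

Appendix A contains the proof.

\section{Regret Lower Bound}

A DRC $\Delta$ displaces $v_t$ from $(y^{nat}_t,0)$ by
\begin{equation}
z=(G\Delta y^{nat},\ \Delta y^{nat}).
\label{eq:z}
\end{equation}
A quadratic penalty at time $t$ therefore has curvature $H_t\norm{z_t}^2$ along $\Delta$. If $z_t$ is confined to $r$ dimensions, we expect $\norm{z_t}\lesssim t^{-\alpha/r}$ on a fraction $t^{-\alpha}$ of the steps. An adversary who activates the penalty on those steps meets Eq.~\eqref{eq:budget}, yet supplies a total curvature of only $T^{1-\alpha-2\alpha/r}=T^{1-\beta}$ along $\Delta$.

The next lemma constructs such a direction for every system and noise distribution. The case $n=1$ gives the power of $T$, and larger $n$ gives the logarithmic factor.

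\begin{lemma}\label{lem:quiet}
{\it Under Assumptions~\ref{as:sys} and~\ref{as:noise} there is a constant $c_0>0$ with the following property. For each integer $n\ge1$ there are an integer $\tau\lesssim n$ and a polynomial matrix $\Delta$, with $\deg\Delta\le\tau$ and $\norm\Delta\le\poly(n)$, for which the signal in Eq.~\eqref{eq:z} satisfies:
\begin{enumerate}
\item $\bar z_t$ is a function of $y^{nat}_{1:t-k}$, it is also a function of $\omega_{t-\tau:t}$, and $\norm{\bar z_t}\le\poly(n)$;
\item $\E\norm{z_t}\ge c_0$ for $t>\tau$;
\item for $t>\tau$ and $0<\delta\le n^{-r}$,
\[
\Prob(\norm{\bar z_t}\le\delta)\ge c_0\,n^{r(r-1)/2}\delta^r;
\]
\item if $n=1$ and both $w_t$ and $e_t$ have an atom, then $\Prob(\bar z_t=0)\ge c_0$ for $t>\tau$.
\end{enumerate}}
\end{lemma}

\begin{theorem}\label{thm:lower}
{\it Under Assumptions~\ref{as:sys}--\ref{as:cost} there is a constant $m_0$ such that, for all sufficiently large $T$ and all $m\ge m_0$:
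\begin{enumerate}
\item $\mathcal R_T(\Pi)\ge\mathcal R_T(\Pi_m)\gtrsim T^{\min\{\beta,1/2\}}$;
\item if $\beta<1/2$, then $\mathcal R_T(\Pi)\gtrsim T^\beta\log^{r-1}T$;
\item if both $w_t$ and $e_t$ have an atom, then $\mathcal R_T(\Pi_m)\gtrsim\sqrt T$.
\end{enumerate}}
\end{theorem}

The lemma is proved in Appendix B and the theorem in Appendix C. Each cost in the proof is a linear function plus a quadratic tracking penalty that is either on or off. The controller is allowed to know $T$, $\alpha$ and the noise distribution.

\section{Online Control Algorithm}

\subsection{Disturbance Response Control with a Matrix Step}

By Theorem~\ref{thm:lower}, the scalar $\sum H_{1:t}$ that sets the step size in \cite{myk} can overstate the available curvature. We therefore record the curvature in every direction. The algorithm combines the preconditioner of Semi-ONS \cite{simchowitz}, weighted by $H_t$, with adaptive regularization in the manner of \cite{bhr}.

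Let $P$ list the entries of $M^{[0]},\dots,M^{[m-1]}$, and let $\mathcal P$ be the compact convex set corresponding to $\Pi_m$. Define matrices $Y_t$ and $Z_t$, both zero for $t\le0$, by
\[
Y_tP=\sum_{s=0}^{m-1}M^{[s]}y^{nat}_{t-s},\qquad
Z_t=\begin{bmatrix}\sum_{s\ge1}G^{[s]}Y_{t-s}\\ Y_t\end{bmatrix}.
\]
The cost of the fixed controller $P$ at time $t$ is exactly
\[
f_t(P)=l_t\big((y^{nat}_t,0)+Z_tP\big).
\]

\begin{algorithm}[H]
\caption{DRC with an Adaptive Matrix Step}\label{alg}
\begin{algorithmic}[1]
\STATE Set $P_1=0$, $S_0=0$, $\lambda_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Compute $y^{nat}_t$ and apply $u_t=Y_tP_t$.
\STATE Receive $(l_t,H_t)$ and take $g_t\in\partial f_t(P_t)$.
\STATE $S_t=S_{t-1}+H_tZ_t^\top Z_t$.
\STATE $\lambda_t=\max\{\lambda_{t-1},\sqrt t-\lmin(S_t)\}$, \ $\Lambda_t=S_t+\lambda_tI$.
\STATE $P_{t+1}=\arg\min_{P\in\mathcal P}\ g_t^\top P+\frac12\norm{P-P_t}^2_{\Lambda_t}$.
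\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step solves one convex program in $md_ud_y$ variables. The algorithm does not use $\alpha$, $k$, $r$ or the noise distribution.

\begin{lemma}\label{lem:path}
{\it Under Assumptions~\ref{as:sys}--\ref{as:cost}, on every sample path Algorithm~\ref{alg} satisfies
\[
J_T(\mathcal C)-\min_{\pi\in\Pi_m}J_T(\pi)\lesssim\lambda_T+\sum_{t=1}^T\frac{m}{\max\{\sqrt t,\lmin(S_t)\}}.
\]}
\end{lemma}

The proof, in Appendix D, follows the usual analysis of OCO with memory \cite{anava}.

\subsection{Main Results}

It remains to show that no direction and no schedule is much worse than those in the lower bound.

\begin{lemma}\label{lem:excite}
{\it Let Assumptions~\ref{as:sys}, \ref{as:noise} and~\ref{as:dens} hold, and let $\alpha\le1/2$. There are $\Gamma,t_0\le\poly(m)$ such that, for each $t\ge t_0$, with probability at least $1-t^{-2}$,
\[
\lmin\Big(\sum_{s=1}^tH_sZ_s^\top Z_s\Big)\ge\frac{t^{1-\beta}}{\Gamma}
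\]
simultaneously for all sequences $H_s\in[0,1]$ that are constant on blocks and satisfy Eq.~\eqref{eq:budget}.}
\end{lemma}

Appendix E contains the proof. Its main step makes the definition of $r$ quantitative. Every DRC of unit norm and length $m$ excites $r$ directions with strength at least $1/\poly(m)$. Polynomial dependence is essential here, because $m$ will be of order $\log T$ and an exponential loss would change the power of $T$.

\begin{theorem}\label{thm:upper}
{\it Under Assumptions~\ref{as:sys}--\ref{as:dens}, Algorithm~\ref{alg} satisfies
\[
\E\Big[J_T(\mathcal C)-\min_{\pi\in\Pi_m}J_T(\pi)\Big]\le\poly(m)\,T^{\min\{\beta,1/2\}}.
\]
Without Assumption~\ref{as:dens}, the left side is $\mathcal O(m\sqrt T)$. If $\gamma^m\le1/T$, both bounds also hold against $\Pi$.}
\end{theorem}

The proof is given in Appendix F. Taking $m=\lceil\log T/\log(1/\gamma)\rceil$ for the class $\Pi$, and combining the two theorems with Lemma~\ref{lem:rank}, we obtain the minimax rates.

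\begin{corollary}
{\it Under Assumptions~\ref{as:sys}--\ref{as:dens}:
\begin{enumerate}
\item $\mathcal R_T(\Pi)=\tilde\Theta(T^{\min\{\beta,1/2\}})$;
\item for each fixed $m\ge m_0$, $\mathcal R_T(\Pi_m)=\Theta(T^{\min\{\beta,1/2\}})$, with constants depending on $m$;
\item if $C$ has full column rank, then
\[
\beta=\Big(1+\frac{2}{k+\nu}\Big)\alpha;
\]
\item if $d_u=d_y=k=1$ and $G\ne0$, then $\beta=2\alpha$.
\end{enumerate}
If Assumption~\ref{as:dens} is replaced by the condition that both $w_t$ and $e_t$ have an atom, statements 1 and 2 hold with exponent $1/2$.}
\end{corollary}

As an example, take $k=1$, $C=I$ and $\alpha\le1/6$. Consider four states arranged in two delay chains, each driven by its own input. Chains of lengths $2$ and $2$ give regret $\tilde\Theta(T^{5\alpha/3})$. Chains of lengths $1$ and $3$ give $\tilde\Theta(T^{2\alpha})$, although the dimensions and poles are the same. Duplicating an actuator in either system makes $\nu=0$ and gives $\tilde\Theta(T^{3\alpha})$.

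\section{Conclusion}

We determined the regret that cumulative strong convexity guarantees for a known stable system when the costs can react to past measurements. For bounded i.i.d.\ noise with a bounded density, the exponent $\alpha$ of \cite{myk} is multiplied by $1+2/r$, up to the ceiling $1/2$. When both noise distributions have an atom, the cumulative condition does not improve on $\sqrt T$. We have not determined the exact power of $\log T$ for the class $\Pi$. For $\beta<1/2$ it is at least $r-1$.

\section*{Appendix A: Proof of Lemma~\ref{lem:rank}}

For a polynomial vector $p$, let $E(p)$ be the real span of its scalar entries. Row rank equals column rank, so $\dim E(p)$ is the dimension of the span of the coefficients of $p$. For $p\ne0$,
\begin{equation}
\dim E(p)+k-1\le\dim E(\bar p)\le\deg p+k .
\label{eq:dim}
\end{equation}
The left inequality holds because each shift adds a polynomial of a new highest degree. The right one holds because $\deg\bar p=\deg p+k-1$.

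{\it Part 1.} There is a finite trajectory of degree at most $d_x$, namely $(\chi Gg,\chi g)$ with $g\neq0$ constant. Now apply Eq.~\eqref{eq:dim}.

{\it Part 2.} Since $C$ is injective, we may take $C=I$. Choose inputs $u_{0:\nu}$, not all zero, with $\sum_iA^{\nu-i}Bu_i=0$. They drive the noiseless state from $x_0=0$ to $x_{\nu+1}=0$. This is a finite trajectory of degree at most $\nu$, so $r\le k+\nu$.

Conversely, take any finite trajectory, with coefficients $(x_s,u_s)$. Let $V$ be their span, let $X$ be the span of the $x_s$, and let $j=\dim X$. The first nonzero coefficient has the form $(0,u)$, so $\dim V\ge j+1$. Both $(x,u)\mapsto x$ and $(x,u)\mapsto Ax+Bu$ map $V$ into $X$.

Consider unknowns $(x'_i,u'_i)\in V$, $0\le i\le j$, subject to
\begin{gather*}
x'_0=0,\qquad Ax'_j+Bu'_j=0,\\
x'_{i+1}=Ax'_i+Bu'_i\quad(0\le i<j).
\end{gather*}
There are at least $(j+1)^2$ scalar unknowns and only $j(j+2)$ scalar equations, so a nonzero solution exists. Its inputs are not all zero, and $\sum_iA^{j-i}Bu'_i=0$. Hence $\nu\le j\le\dim V-1$, and Eq.~\eqref{eq:dim} gives $r\ge k+\nu$.

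{\it Part 3.} Write $G=a/b$ with $a,b$ coprime, so that $n_G=\max\{\deg a,\deg b\}$. The finite trajectories are the nonzero polynomial multiples of $(a,b)$, and they all give the same dimension. This dimension is the rank of the map $(g,g')\mapsto ga+g'b$ on pairs of degree less than $k$. The kernel consists of the multiples of $(b,-a)$ and has dimension $\max\{k-n_G,0\}$. The rank is therefore $k+\min\{k,n_G\}$. $\blacksquare$

\section*{Appendix B: Proof of Lemma~\ref{lem:quiet}}

{\it Construction.} Let $p$ be a finite trajectory that attains $r$. By elimination in powers of $1-q$, choose a basis $\psi=(\psi_0,\dots,\psi_{r-1})$ of $E(\bar p)$ whose orders of vanishing at $q=1$ strictly increase. Then $\bar p=U\psi$ for a constant matrix $U$ of full column rank.

Choose a vector $a$ such that $a^\top y^{nat}$ is not almost surely zero. By Eq.~\eqref{eq:nat}, $\chi a^\top y^{nat}=b\,\omega$ for a polynomial row vector $b$. Let $\Sigma$ be the covariance of $\omega_t$ and put $\tilde b=b\Sigma^{1/2}$. Since $\chi(0)=1$, multiplication by $\chi$ is injective on signals, and so $\tilde b\ne0$. Let $o$ be the order of vanishing of $\psi_0\tilde b$ at $q=1$, and define
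\[
\phi=n^{1/2-r}(1+q+\dots+q^{n-1})^{o+r}.
\]
Evaluate these polynomials on the unit circle at angle $\vartheta\in[-\pi,\pi]$. The geometric sum has modulus at most $\min\{n,\pi/|\vartheta|\}$, and at least $2n/\pi$ when $|\vartheta|\le\pi/n$. The value of $\psi_i\tilde b$ has norm $\lesssim|\vartheta|^{o+i}$. The value of $\psi_0\tilde b$ has norm $\gtrsim|\vartheta|^o$ near $\vartheta=0$. Parseval's identity gives
\begin{align}
\norm{\phi\psi_i\tilde b}^2&\lesssim n^{1-2r}\int_0^\pi\vartheta^{2(o+i)}\min\{n,1/\vartheta\}^{2(o+r)}d\vartheta\nonumber\\
&\lesssim n^{-2i},\qquad 0\le i<r.
\label{eq:var}
\end{align}
Integrating only over $|\vartheta|\le c/n$, for a small constant $c$, gives $\norm{\phi\psi_0\tilde b}^2\gtrsim1$.

Let $X=\phi\psi b\,\omega$, a signal in $\mathbb R^r$, and let $d=1+\deg(\phi\psi b)\lesssim n$. For $t\ge d$, $X_t$ is a fixed linear function of $\omega_{t-d+1:t}$. Its $i$th coordinate has mean zero and variance $\norm{\phi\psi_i\tilde b}^2$. Set
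\[
\Delta=q^k(1-q^d)\phi\chi\,p^ua^\top,\qquad\tau=\max\{\deg\Delta,\,k+2d\}.
\]
Since $Gp^u=p^y$, we have $z=q^k(1-q^d)\phi\,p\,b\,\omega$, and hence
\begin{equation}
\bar z_t=U(X_{t-k}-X_{t-k-d}).
\label{eq:diff}
\end{equation}
The bounds on $\tau$ and $\Delta$ and property 1 follow from these formulas. For $t>\tau$, the two vectors on the right are independent, and they have a common distribution that does not depend on $t$.

{\it Property 2.} Let $X^0$ be the coordinate $i=0$ of one of these vectors. It is a sum of independent centered terms of the form $g^\top\omega_s$. Because $\omega_s$ is bounded and lies almost surely in the range of $\Sigma$, each term is bounded by a constant times its standard deviation. Thus $\E(X^0)^4\lesssim(\E(X^0)^2)^2$, and H\"older's inequality gives
\[
\E|X^0|\ge\frac{(\E(X^0)^2)^{3/2}}{(\E(X^0)^4)^{1/2}}\gtrsim1 .
\]
By Eq.~\eqref{eq:diff}, Jensen's inequality and the injectivity of $U$, we get $\E\norm{\bar z_t}\gtrsim1$ for $t>\tau$. The distribution of $z_t$ is the same for all $t>\tau$, so $k\,\E\norm{z_t}\ge\E\norm{\bar z_{t+k-1}}\gtrsim1$.

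{\it Property 3.} By Eq.~\eqref{eq:var} and Chebyshev's inequality, each of the two vectors lies with probability at least $1/2$ in a fixed box whose $i$th side has length $\mathcal O(n^{-i})$. Partition the box into $N$ cells of diameter at most $\delta/\norm U$. Since $\delta\le n^{-r}$, we can take $N\lesssim n^{-r(r-1)/2}\delta^{-r}$. By Cauchy--Schwarz, the two vectors fall in the same cell with probability at least $1/(4N)$. On that event $\norm{\bar z_t}\le\delta$.

{\it Property 4.} Here $\omega_t$ has an atom. With a fixed positive probability, all $2d$ noise vectors in Eq.~\eqref{eq:diff} equal this atom, and then $\bar z_t=0$. $\blacksquare$

\section*{Appendix C: Proof of Theorem~\ref{thm:lower}}

Decreasing $\alpha$ only restricts the adversary, so we may assume $\beta\le1/2$. In particular $\alpha<1/2$. Fix $1\le n\le\log T$ and take $\Delta,z,\tau$ from Lemma~\ref{lem:quiet}.

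{\it Step 1, the curvature schedule.} Put
\[
\delta_j=(2j^{-\alpha}/c_0)^{1/r}\,n^{-(r-1)/2}.
\]
Choose an integer $j_0\le\poly(n)$ with $j_0>\tau$ and $\delta_{j_0}\le n^{-r}$. For $j\ge j_0$, the event $\norm{\bar z_{jk}}\le\delta_j$ has probability at least $2j^{-\alpha}$. Let $I_j$ indicate that this event occurs and that an independent coin lands heads. The bias of the coin is chosen so that $\E I_j=2j^{-\alpha}$. For $j<j_0$, let $I_j=0$.

Call block $j$ \emph{forced} if $\sum h_{1:j-1}<j^{1-\alpha}$. Set $h_j=1$ if $I_j=1$ or the block is forced, and set $h_j=0$ otherwise. By property 1, $h_j$ is determined by the coins and $y^{nat}_{1:(j-1)k}$.

The function $x^{1-\alpha}$ is subadditive, so induction gives $\sum h_{1:j}\ge j^{1-\alpha}$. Now let $t=(j-1)k+i$ with $1\le i\le k$. If $h_j=0$, then $\sum H_{1:t}\ge kj^{1-\alpha}\ge t^{1-\alpha}$. If $h_j=1$, then $\sum H_{1:t}\ge k(j-1)^{1-\alpha}+i\ge t^{1-\alpha}$. Thus Eq.~\eqref{eq:budget} holds on every sample path.

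{\it Step 2, the curvature along $\Delta$.} For $j\ge4j_0$, the sum $\sum I_{1:j-1}$ has mean
\[
\mu\ge2(j-j_0)j^{-\alpha}\ge\tfrac32j^{1-\alpha}.
\]
Indicators more than $\tau$ indices apart are independent, so its variance is at most $(2\tau+1)\mu$. If block $j$ is forced, this sum is less than $2\mu/3$. By Chebyshev's inequality, this has probability at most $9(2\tau+1)/\mu\lesssim nj^{\alpha-1}$. The expected number of forced blocks among the first $T$ is therefore at most $\poly(n)T^\alpha$. Hence
\begin{align}
D_T:=\sum_{t=1}^T\E[H_t\norm{z_t}^2]&\le\sum_{j=1}^T2j^{-\alpha}\delta_j^2+\poly(n)T^\alpha\nonumber\\
&\lesssim n^{1-r}T^{1-\beta}.
\label{eq:DT}
\end{align}
The last line uses $\alpha<1/2\le1-\beta$ and $n\le\log T$.

{\it Step 3, the costs.} Define
\[
\hat y_t=\E[y^{nat}_t\mid y^{nat}_{1:t-1}],\quad\hat v_t=(\hat y_t,0),\quad\iota_t=y^{nat}_t-\hat y_t .
\]
Let $z_t^\circ=z_t/\norm{z_t}$, with $z_t^\circ=0$ when $z_t=0$. For each $\epsilon\in\{-1,1\}^T$, consider the adversary with costs
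\[
l_t(v)=\epsilon_t\langle z^\circ_t,v-\hat v_t\rangle+\frac{H_t}2\norm{v-\hat v_t}^2 .
\]
Since $\norm{\nabla l_t(v)}\le1+R_{nat}+\norm v$, this adversary satisfies Assumption~\ref{as:cost}.

Draw $\epsilon$ uniformly and fix any online controller. Let $\mathcal F_{t-1}$ be generated by $y^{nat}_{1:t-1}$, all the signs and coins, and the controller's randomness. Then $\E[\iota_t\mid\mathcal F_{t-1}]=0$, while $H_t$, $z_t$ and $(Gu)_t$ are $\mathcal F_{t-1}$-measurable. Since $y_t-\hat y_t=\iota_t+(Gu)_t$,
\[
\E[H_t\norm{v_t-\hat v_t}^2]\ge\E[H_t\norm{\iota_t}^2].
\]
The linear term has mean zero, because $\epsilon_t$ is independent of $(z_t,v_t,\hat v_t)$. Therefore
\[
\E J_T(\mathcal C)\ge J_0:=\frac12\sum_{t=1}^T\E[H_t\norm{\iota_t}^2].
\]
Under the DRC $\pm\theta\Delta$ we have $v_t-\hat v_t=(\iota_t,0)\pm\theta z_t$. For fixed $\epsilon$, its expected cost is thus
\[
J_0\pm\theta\sum_{t=1}^T\epsilon_t\E\norm{z_t}+\frac{\theta^2}2D_T .
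\]
Choose the better sign for each $\epsilon$. By property 2 and Khintchine's inequality, the average of $|\sum_t\epsilon_t\E\norm{z_t}|$ over $\epsilon$ is at least $c_1\sqrt T$ once $T\ge2\tau$, for a constant $c_1>0$. So, if both $\pm\theta\Delta$ are comparators, some fixed $\epsilon$ gives regret at least
\begin{equation}
c_1\theta\sqrt T-\tfrac12\theta^2D_T .
\label{eq:gain}
\end{equation}

{\it Step 4, the three cases.} Take $\theta=c\,n^{r-1}T^{\beta-1/2}$ with a small constant $c>0$. By Eq.~\eqref{eq:DT}, the quantity in Eq.~\eqref{eq:gain} is $\gtrsim n^{r-1}T^\beta$.

{\it Case 1.} Let $n=1$ and $m_0=\tau+1$. Then $\theta\le c$. If $c$ is small enough, $\theta\norm\Delta\le R_M\gamma^\tau$, so $\pm\theta\Delta\in\Pi_{m_0}$.

{\it Case 2.} Let $n=\lfloor\kappa\log T\rfloor$, where the constant $\kappa\in(0,1]$ is small enough that $\gamma^\tau\ge T^{-(1/2-\beta)/2}$. For large $T$,
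\[
\theta\norm\Delta\le\poly(n)T^{-(1/2-\beta)}\le R_M\gamma^\tau ,
\]
so $\pm\theta\Delta\in\Pi$.

{\it Case 3.} Let $n=1$ and repeat the construction with $\delta_j=0$. By property 4, Step 1 is valid for any constant $j_0>\tau$ with $2j_0^{-\alpha}\le c_0$. Only forced blocks now contribute to $D_T$, so $D_T\lesssim T^\alpha\le\sqrt T$. A small constant $\theta$ in Eq.~\eqref{eq:gain} gives regret $\gtrsim\sqrt T$. $\blacksquare$

\section*{Appendix D: Proof of Lemma~\ref{lem:path}}

The diameter of $\mathcal P$ is $\mathcal O(1)$. The inputs and outputs of the algorithm and of all comparators are also $\mathcal O(1)$, so every $l_t$ is $\mathcal O(1)$-Lipschitz on a ball containing them. Moreover $\norm{Y_t},\norm{Z_t},\norm{g_t}\lesssim\sqrt m$. Put
\[
\mu_t=\lmin(\Lambda_t)\ge\max\{\sqrt t,\lmin(S_t)\}.
\]
The optimality of $P_{t+1}$ gives, for all $P\in\mathcal P$,
\[
\big(g_t+\Lambda_t(P_{t+1}-P_t)\big)^\top(P-P_{t+1})\ge0 .
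\]
Taking $P=P_t$ shows that $\norm{P_{t+1}-P_t}\le\norm{g_t}/\mu_t$. For general $P$ we then obtain
\begin{align*}
g_t^\top(P_t-P)\le{}&\tfrac12\norm{P_t-P}_{\Lambda_t}^2-\tfrac12\norm{P_{t+1}-P}_{\Lambda_t}^2\\
&+\norm{g_t}^2/\mu_t .
\end{align*}
The strong convexity of $l_t$ gives
\[
f_t(P_t)-f_t(P)\le g_t^\top(P_t-P)-\tfrac{H_t}2\norm{Z_t(P_t-P)}^2 .
\]
With $\Lambda_0=0$, we have $\Lambda_t-\Lambda_{t-1}=H_tZ_t^\top Z_t+(\lambda_t-\lambda_{t-1})I$, and $\lambda_t$ is nondecreasing. Summing over $t$,
\[
\sum_{t=1}^T\big(f_t(P_t)-f_t(P)\big)\lesssim\lambda_T+m\sum_{t=1}^T\frac1{\mu_t}.
\]

At time $t$, the algorithm and the fixed controller $P_t$ apply the same input. Their outputs differ by $\sum_{s=1}^{t-1}G^{[s]}Y_{t-s}(P_{t-s}-P_t)$. Therefore
\begin{align*}
&\sum_{t=1}^T|l_t(v_t)-f_t(P_t)|\\
&\quad\lesssim\sqrt m\sum_{s\ge1}s\norm{G^{[s]}}\sum_{t=1}^T\norm{P_{t+1}-P_t}\lesssim m\sum_{t=1}^T\frac1{\mu_t}.
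\end{align*}
Adding the last two bounds proves the lemma. $\blacksquare$

\section*{Appendix E: Proof of Lemma~\ref{lem:excite}}

{\it Step 1, a polynomial inequality.} Let $\mathcal N$ be a compact set of polynomial matrices of fixed size and bounded degree, none of which annihilates a nonzero polynomial vector. We claim that
\begin{equation}
\norm{Ng}\ge\norm g/\poly(m)
\label{eq:poly}
\end{equation}
for all $N\in\mathcal N$ and all polynomial vectors $g$ of degree less than $m$, with constants depending only on $\mathcal N$.

First consider a scalar factor $a+bq$, with complex $a,b$ and $\max\{|a|,|b|\}=1$. If $|a|=1$, the series of $(a+bq)^{-1}$ has coefficients of modulus at most one. We recover $g$ from $(a+bq)g$ by multiplying by the first $m$ terms of this series and truncating. Hence $\norm g\le m\norm{(a+bq)g}$. If $|b|=1$, reversing the order of the coefficients gives the same bound.

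A scalar polynomial $f$ of degree at most $d$ is a constant $a_0$ times at most $d$ such factors, and $\norm f\le2^d|a_0|$. Applying the bound to each factor gives
\begin{equation}
\norm{fg}\ge(2(m+d))^{-d}\norm f\norm g .
\label{eq:scalar}
\end{equation}

Each $N\in\mathcal N$ has full column rank over the rational functions, so it has a nonzero minor that uses all its columns. The largest norm of such a minor is continuous in $N$, and is therefore bounded below on $\mathcal N$ by a positive constant. Let $N_0$ be the square submatrix that attains it. Then
\[
\norm{(\det N_0)g}=\norm{\adj(N_0)N_0g}\lesssim\norm{Ng}.
\]
Eq.~\eqref{eq:scalar} with $f=\det N_0$ now proves Eq.~\eqref{eq:poly}.

{\it Step 2, every controller excites $r$ directions.} In the first case of Assumption~\ref{as:dens}, put $\xi_t=e_t$ and $W=I$. In the second, put $\xi_t=w_{t-1}$ and $W=C(I-qA)^{-1}$. In either case $y^{nat}-W\xi$ depends only on the other noise sequence. The polynomial matrix $\chi W$ has degree at most $d_x$, and it has full row rank at $q=0$.

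Fix a unit vector $P$, with corresponding polynomial $M$. Let $\mathcal T$ stack $G$ above $I$, and put $F=\bar{\mathcal T}MW$ and $N=\chi\bar{\mathcal T}$. The series $F$ is the transfer function from $\xi$ to the window $\bar Z_tP$. The product
\[
\chi^2F=NM(\chi W)
\]
is a polynomial of degree less than $\tau:=m+k+2d_x$.

Let $Q$ be an orthogonal projection on the window space whose kernel has dimension $r-1$. Suppose $QNg=0$ for a polynomial vector $g\ne0$. Then $p=\chi\mathcal Tg$ is a finite trajectory, and all coefficients of $\bar p=Ng$ lie in $\ker Q$. This contradicts the definition of $r$. So Eq.~\eqref{eq:poly} applies to the compact family $\{QN\}$. It also applies to the single matrix $(\chi W)^\top$. Using it column by column, and then row by row, gives
\[
\norm{Q\chi^2F}\ge\frac{\norm{M\chi W}}{\poly(m)}\ge\frac1{\poly(m)} .
\]

Let $\Phi=[F^{[0]},\dots,F^{[\tau-1]}]$. The polynomial $Q\chi^2F$ is a truncation of $\chi^2Q\sum_{s<\tau}F^{[s]}q^s$, so $\norm{Q\chi^2F}\lesssim\norm{Q\Phi}$. Choose $\ker Q$ to be spanned by the leading $r-1$ left singular vectors of $\Phi$. Then $\norm{Q\Phi}^2=\sum_{i\ge r}\sigma_i(\Phi)^2$. Since $\Phi$ has a fixed number of rows,
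\[
\sigma_r(\Phi)\ge1/\poly(m).
\]
By the Cauchy--Binet formula, the squares of the $r\times r$ minors of $\Phi$ sum to at least $\sigma_r(\Phi)^{2r}$. There are $\mathcal O(m^r)$ such minors. Hence some $r\times r$ submatrix $\Phi_0$ has $|\det\Phi_0|\ge1/\poly(m)$.

{\it Step 3, the small-ball probability.} Let $\mathcal G_s$ be generated by $\xi_{1:s}$ and the whole of the other noise sequence. For $t\ge\tau$, the vector $\bar Z_tP$ equals $\Phi(\xi_t,\dots,\xi_{t-\tau+1})$ plus a $\mathcal G_{t-\tau}$-measurable vector.

The columns of $\Phi_0$ select $r$ scalar coordinates, which belong to at most $r$ of these noise vectors. Condition on $\mathcal G_{t-\tau}$ and on all the other noise vectors. The remaining vectors have a joint density bounded by a constant and supported in a fixed cube. Fix their unselected coordinates. If $\norm{\bar Z_tP}\le\delta$, the selected coordinates lie in a translate of $\Phi_0^{-1}[-\delta,\delta]^r$, which has volume $(2\delta)^r/|\det\Phi_0|$. By Fubini's theorem there is a constant $K$ such that
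\begin{equation}
\Prob\big(\norm{\bar Z_tP}\le\delta\mid\mathcal G_{t-\tau}\big)\le Km^K\delta^r
\label{eq:ball}
\end{equation}
for all unit $P$, all $t\ge\tau$ and all $\delta>0$.

{\it Step 4, counting weak blocks.} Let $n=\lfloor t/k\rfloor$ and $b=n^{1-\alpha}/(2k)$. Eq.~\eqref{eq:budget} implies $\sum h_{1:n}\ge2b$. Define $\delta$ by
\[
Km^K(2\delta)^r=\frac b{8n}.
\]
For a fixed unit $P$, let $X$ count the indices $\tau\le j\le n$ with $\norm{\bar Z_{jk}P}\le2\delta$. Split these indices into residue classes modulo $\tau$. If class $i$ has $n_i$ indices and count $X_i$, repeated conditioning with Eq.~\eqref{eq:ball} gives
\[
\E e^{X_i}\le\Big(1+(e-1)\frac b{8n}\Big)^{n_i}\le e^{bn_i/(4n)}.
\]
H\"older's inequality gives $\E e^{X/\tau}\le e^{b/(4\tau)}$, and hence
\[
\Prob(X\ge b/2)\le e^{-b/(4\tau)} .
\]

We have $\norm{\bar Z_s}\le c_2\sqrt m$ for a constant $c_2$. Take a net of the unit sphere with radius $\delta/(c_2\sqrt m)$, of size $\exp(\mathcal O(m\log(2mt)))$. Since $\alpha\le1/2$, we have $b/\tau\gtrsim\sqrt t/m$. Let $t_0$ be a sufficiently large constant times $m^6$. For $t\ge t_0$ we then have $\sqrt t/m\ge mt^{1/6}$ and $b\ge2\tau$. A union bound shows that, with probability at least $1-t^{-2}$, every point of the net has $X<b/2$.

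This event does not involve the curvature sequence. On it, every unit $P$ has at most $b/2+\tau\le b$ blocks $j\le n$ with $\norm{\bar Z_{jk}P}\le\delta$. Since $h_j\le1$, the other blocks carry total weight at least $b$. Therefore
\begin{align*}
\sum_{s=1}^tH_s\norm{Z_sP}^2&\ge\sum_{j=1}^nh_j\norm{\bar Z_{jk}P}^2\\
&\ge b\delta^2\ge\frac{t^{1-\alpha-2\alpha/r}}{\poly(m)} .\qquad\blacksquare
\end{align*}

\section*{Appendix F: Proof of Theorem~\ref{thm:upper}}

We always have $\lambda_T\le\sqrt T$, so Lemma~\ref{lem:path} gives the bound $\mathcal O(m\sqrt T)$. This settles the case $\beta\ge1/2$ and the statement without Assumption~\ref{as:dens}.

Now let $\beta<1/2$. Call a time $t\ge t_0$ \emph{bad} if the event in Lemma~\ref{lem:excite} fails. Then
\begin{align*}
&\E\sum_{t=1}^T\frac1{\max\{\sqrt t,\lmin(S_t)\}}\\
&\quad\le2\sqrt{t_0}+\sum_{t=1}^T(\Gamma t^{\beta-1}+t^{-2})\le\poly(m)T^\beta .
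\end{align*}
Next, $\lambda_T$ is the largest positive part of $\sqrt t-\lmin(S_t)$ over $t\le T$. Suppose this difference is positive at a time $t\ge t_0$ that is not bad. Then $\sqrt t>t^{1-\beta}/\Gamma$, which means $\sqrt t<\Gamma t^\beta$. Treating the early and the bad times separately,
\[
\E\lambda_T\le\sqrt{t_0}+\Gamma T^\beta+\sum_{t\ge1}t^{-3/2}\le\poly(m)T^\beta .
\]
Lemma~\ref{lem:path} now gives the bound against $\Pi_m$.

Finally, truncating the response of any $\pi\in\Pi$ to its first $m$ terms gives a member of $\Pi_m$. This changes each $v_t$ by $\mathcal O(\gamma^m)$. It therefore changes the total cost by $\mathcal O(T\gamma^m)$, which is $\mathcal O(1)$ when $\gamma^m\le1/T$. $\blacksquare$

\end{document}
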